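# Optimal convergence rate of phylogenetic inference via regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Ho, Suchard and Matsen estimate a gene tree by penalizing the likelihood with the squared Billera–Holmes–Vogtmann (BHV) distance to a guide tree. For sequences of length $k$, their error bound decays at best like $k^{-1/8}$, and it deteriorates as the shortest edge shrinks. We prove the rate $k^{-1/2}$ for every reversible substitution model, with polynomial dependence on the number of taxa $n$ and no lower bound on any edge. When the true edges are bounded by a constant below an explicit threshold, the error is $O(\sqrt{n\log n/k})$ as soon as $k\ge Cn\log n$, and we show that this rate is minimax optimal. For the Jukes–Cantor, Kimura and equal-input models the threshold is the Kesten–Stigum bound. The main step is a lower bound for the Hellinger distance between two site-pattern distributions in terms of the BHV distance between their trees. It holds across topologies, and below the threshold its constant does not depend on $n$.

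## 1. Introduction

A single gene often carries too little signal to determine its own evolutionary tree. One remedy is to pull the estimate towards a guide tree, usually a species tree, by adding a penalty to the log-likelihood. Dinh et al. (2018) analyzed this method when the penalty is $\alpha$ times the squared geodesic distance $d$ of Billera, Holmes and Vogtmann (2001). Their main result (Theorem 5.2) bounds the distance from the estimate $\hat x$ to the true tree $x^*$ by a multiple of
$$\Big(\frac{\log k}{\alpha\sqrt k}+\alpha^{1/(m-1)}\Big)^{1/2},$$
where $m\ge2$ is a Łojasiewicz exponent. The true tree must be resolved, and the search is restricted using known bounds on the branch lengths.

Faster rates have since been obtained when the topology is given (Zhang, Dinh and Matsen, 2021; Clancy, Lyu and Roch, 2025). Recovery of the topology by maximum likelihood is well understood when branch lengths are discretized and bounded away from zero (Roch and Sly, 2017). These results leave open how accurately a tree can be located in BHV space when its topology is unknown and many of its edges are too short to be resolved.

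In this paper we show that, with probability at least $1-\delta$,
$$d(\hat x,x^*)\le C\sqrt{\frac{\kappa_n\,(n\log n+\log(1/\delta))}{k}}+C\kappa_n\,\alpha\, d(x^*,x^\circ),$$
provided that the first term and $\kappa_n\alpha\, d(x^*,x^\circ)^2$ are below a constant. Here $x^\circ$ is the guide tree, and $C$ depends only on the model and on an upper bound $g$ for the true branch lengths. The factor $\kappa_n$ equals $1$ when $g$ is below a threshold $g_*$ and is polynomial in $n$ otherwise. The estimator may search the whole tree space and need not know $g$. For $g<g_*$ we prove a lower bound that matches the first term, including the logarithm.

The difficulty is to add up the evidence from all edges without losing a power of $n$. Statistics that are nearly uncorrelated under one tree can be strongly correlated under another, because one substitution on a short conflicting edge can change all of them. We deal with this by slightly shortening the second tree, so that no single substitution is likely to produce an atypical pattern.

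Section 2 sets up the model. Section 3 compares edge lengths with distances between leaves. Section 4 bounds the Hellinger distance from below, and Section 5 gives a uniform bound for the likelihood ratio. Section 6 contains the convergence rate and the lower bound. Section 7 specializes to the Jukes–Cantor model, and Section 8 discusses related work.

## 2. Mathematical framework

### 2.1. Phylogenetic tree and BHV space

Fix taxa $1,\dots,n$ with $n\ge4$. We identify an edge of a tree with the *split*, or bipartition of the taxa, that it induces. A *phylogenetic tree* is a vector $x=(x_s)$ of nonnegative lengths, indexed by splits and supported on the edges of some unrooted binary tree $T$. We then say that $T$ *carries* $x$. Zero lengths are allowed, also on pendant edges.

Let $\mathcal T$ be the space of phylogenetic trees, and let $\mathcal T_g$ consist of those with all lengths at most $g$. The BHV distance satisfies (Amenta et al., 2007)
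$$\|x-y\|_2\le d(x,y)\le\sqrt2\,\|x-y\|_2. \tag{2.1}$$

For a set $F$ of splits, write $x(F)=\sum_{s\in F}x_s$. We identify a pair $p=\{i,j\}$ of taxa with the set of all splits separating them, so that $x(p)$ is the length of the path from $i$ to $j$. The path length between vertices $u,w$ is written $x(u,w)$.

### 2.2. Phylogenetic likelihood and the forward operator

Let $Q$ be an irreducible rate matrix on a finite set of at least two states, reversible with respect to $\pi$. We scale time so that the smallest nonzero eigenvalue of $-Q$ is $1$.

A site is generated by drawing the state of a root from $\pi$ and applying $e^{x_sQ}$ along each edge $s$. The state at vertex $u$ is $Y_u$. The *forward operator* maps $x$ to the law $P_x$ of the states at the leaves, and $E_x$ denotes expectation under $x$. We put $\Lambda=\max_a|Q(a,a)|$ and $G=\mathrm{Id}+Q/\Lambda$. Then $G$ is stochastic and
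$$e^{tQ}=e^{-\Lambda t}\sum_{m\ge0}\frac{(\Lambda t)^m}{m!}G^m. \tag{2.2}$$

Let $\varphi_1,\dots,\varphi_N$ be an orthonormal basis in $L^2(\pi)$ of the eigenspace $\{Qf=-f\}$, and let $\varphi=(\varphi_1,\dots,\varphi_N)/\sqrt N$. Then
$$E_x\langle\varphi(Y_u),\varphi(Y_w)\rangle=e^{-x(u,w)}.$$
Expand $|\varphi|^2$ in nonzero eigenfunctions:
$$|\varphi|^2=1+\sum_l\psi_l,\qquad Q\psi_l=-\lambda_l\psi_l,\quad\lambda_l\ge1. \tag{2.3}$$
Let $\lambda$ be the largest $\lambda_l$, with $\lambda=1$ if the sum is empty. Define
$$g_*=\frac{\log2}{2\lambda},\qquad \kappa_n=\begin{cases}1,&g<g_*,\\ n^{2(g/g_*-1)}\log^4n,&g\ge g_*.\end{cases}$$

If the symmetries of $Q$ act transitively on the states, as in the Jukes–Cantor and Kimura models, then $|\varphi|^2$ is constant. In equal-input models all nonzero eigenvalues coincide. In both cases $\lambda=1$, and $g_*=\log\sqrt2$ is the Kesten–Stigum bound.

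For finite measures let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$, and abbreviate $H(x,y)=H(P_x,P_y)$. The function $H^2$ is convex and is at most $\|P-P'\|_1$. By Cauchy–Schwarz, every statistic $S$ satisfies
$$|E_xS-E_yS|\le H(x,y)\sqrt{2E_xS^2+2E_yS^2}. \tag{2.4}$$

### 2.3. Phylogenetic inference via regularization

**Assumption 2.1.** The data are $k$ independent sites with law $P_{x^*}$, where $x^*\in\mathcal T_g$ and $g>0$.

Let $\ell_k$ be the log-likelihood. Given $x^\circ\in\mathcal T$ and $\alpha\ge0$, the regularized estimator minimizes
$$-\frac1k\ell_k(x)+\alpha\,d(x,x^\circ)^2. \tag{2.5}$$
For $\alpha>0$ a minimizer over $\mathcal T$ exists, since (2.5) is lower semicontinuous and has bounded sublevel sets. Our results apply to any tree $\hat x$ at which (2.5) is no larger than at $x^*$. This covers minimization over any set containing $x^*$, including the set used by Dinh et al.

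Throughout, $c$ and $C$ are positive constants that depend only on $Q$ and $g$ and may change from line to line.

## 3. Properties of tree metrics

Fix a binary tree $T$, and let $|p|$ be the number of its edges in the pair $p$. A *clade* is the set of leaves on one side of an edge, and its root is the endpoint on that side. A clade with more than one leaf divides at its root into two *subclades*.

A *descent* in a clade $A$ starts at the root and moves to a uniformly chosen subclade until it reaches a leaf. Let $\mu_A$ be the law of that leaf. For an edge $e$, let $\nu_e$ be the law of the pair reached by independent descents on the two sides of $e$. Thus $\nu_e(p)=2^{1-|p|}$ when $e\in p$. These are the weights of Pauplin (2000). For a function $F$ on pairs, and for edges $e,f$ of $T$, define
$$\|F\|_T^2=\sum_{e\in T}\Big(\sum_p\nu_e(p)|F_p|\Big)^2,\qquad M_{ef}=\nu_e\{p:f\in p\}.$$
We call coefficients $(a_p)$ *admissible* if $|a_p|\le\sum_eb_e\nu_e(p)$ for all $p$, for some $b\ge0$ with $\|b\|_2\le1$.

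**Lemma 3.1.**

(i) The matrix $M$ has operator norm at most $24$. Consequently, for a nonnegative vector $D$ supported on the edges of $T$, the function $p\mapsto D(p)$ satisfies $\|D(\cdot)\|_T=\|MD\|_2\le24\|D\|_2$.

(ii) Let $(a_p)$ be admissible. For a path $\gamma$ in $T$, put $W(\gamma)=\sum_{p\supset\gamma}|a_p|$. Then the paths with $m\ge1$ edges satisfy
$$\sum_{|\gamma|=m}W(\gamma)^2\le Cm^22^{-m}.$$

*Proof.* (i) Root $T$ at a leaf, and let $(Sb)_e$ be the value of $b$ on the parent edge of $e$, or $0$ if there is none. Each edge has at most two children, so $\|S\|\le\sqrt2$. If the lowest common ancestor edge of $e$ and $f$ lies $j$ and $j'$ generations above them, then $M_{ef}\le2^{1-j-j'}$. Hence, entrywise,
$$M\le2\sum_{j,j'\ge0}2^{-j-j'}S^j(S^\top)^{j'},$$
and $\|M\|\le2(1-2^{-1/2})^{-2}<24$.

(ii) If $f$ is the edge of $\gamma$ nearest to $e$, then $\nu_e\{p\supset\gamma\}\le2^{1-m}M_{ef}$. Therefore $W(\gamma)\le2^{1-m}\sum_{f\in\gamma}(Mb)_f$. An edge lies on at most $m2^{m-1}$ paths with $m$ edges. By Cauchy–Schwarz, the sum in question is at most $m^22^{1-m}\|Mb\|_2^2$. ∎

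Call a set $\Pi$ of pairs *typical* if $\nu_e(\Pi^c)\le1/2000$ for every $e\in T$. The next lemma shows that typical pairs control edge lengths. Its second part is one-sided, and we will apply it in both directions, using that $4/5<1$.

**Lemma 3.2.** Let $T$ carry $x$, let $z\in\mathcal T$, and put $\Delta_p=z(p)-x(p)$. If $\Pi$ is typical, then

(i) $\max_sz_s\le\max_sx_s+6\max_{p\in\Pi}|\Delta_p|$;

(ii) $\|(z-x)_+\|_2\le\frac45\|(x-z)_+\|_2+C\|\Delta1_\Pi\|_T$.

*Proof.* For each edge $e$ of $T$, draw a quadruple $q=(i_1,i_2,j_1,j_2)$ as follows. On one side of $e$, obtain $i_1,i_2$ by independent descents in the two subclades. If that side is a single leaf, let both equal this leaf. Obtain $j_1,j_2$ independently in the same way on the other side.

Let $\operatorname{err}(q)$ be the sum of $|\Delta_p|$ over the at most six pairs of entries of $q$ that are distinct leaves. Let $\mathcal G_e$ be the event that all these pairs lie in $\Pi$, and put $\mathcal E_e=E[\operatorname{err}(q)1_{\mathcal G_e}]$. Each of the four pairs crossing $e$ has law at most $4\nu_e$. Each of the other two has law at most $2\nu_f$ for an edge $f$ adjacent to $e$. Thus
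$$P(\mathcal G_e)\ge0.99,\qquad\|\mathcal E\|_2\le C\|\Delta1_\Pi\|_T. \tag{3.1}$$

Let $I_s(q)$ indicate that $s$ separates $\{i_1,i_2\}$ from $\{j_1,j_2\}$. Let $J_s(q)$ indicate that $s$ separates both $i_1$ from $i_2$ and $j_1$ from $j_2$. Put
$$S_0=z(i_1,i_2)+z(j_1,j_2),\quad S_1=z(i_1,j_1)+z(i_2,j_2),\quad S_2=z(i_1,j_2)+z(i_2,j_1).$$
A tree resolves a quadruple in at most one way, so
$$2\sum_sz_sI_s=\max(S_0,S_1,S_2)-S_0,\qquad2\sum_sz_sJ_s=|S_1-S_2|.$$
The first expression is the one underlying the isolation index of Bandelt and Dress (1992). The same identities hold for $x$, where $\sum_sx_sI_s=x_e$ and $\sum_sx_sJ_s=0$. Comparing the two trees gives
$$z_e+\sum_{s\notin T}z_sI_s(q)\le x_e+\operatorname{err}(q),\qquad\sum_{s\notin T}z_sJ_s(q)\le\operatorname{err}(q). \tag{3.2}$$
Define $B_{es}=E[(I_s+10J_s)1_{\mathcal G_e}]\ge0$. Integrating (3.2) over $\mathcal G_e$ yields
$$0.99\,(z_e-x_e)_+\le\mathcal E_e,\qquad\sum_{s\notin T}B_{es}z_s\le(x_e-z_e)_++11\mathcal E_e. \tag{3.3}$$

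We claim that
$$\sum_eB_{es}^2\ge(5/4)^2\quad\text{for every }s\notin T. \tag{3.4}$$
Color the two sides of $s$ red and blue, and call a clade *mixed* if it contains both colors. Mixed clades exist, since the complement of a leaf is one. A minimal mixed clade consists of a red subclade and a blue subclade. Its complement is mixed, since otherwise $s$ would be an edge of $T$. Hence there are two disjoint minimal mixed clades.

Consider either of them. Let $e_3$ be its edge, let $e_1,e_2$ be the edges of its red and blue subclades, and let $\theta$ be the probability that a descent in its complement ends at a red leaf. Then $EI_s=1-\theta$ at $e_1$ and $EI_s=\theta$ at $e_2$. If $\theta_1,\theta_2$ are the corresponding probabilities for the two subclades of the complement, then at $e_3$
$$EJ_s=\theta_1+\theta_2-2\theta_1\theta_2\ge2\theta(1-\theta).$$
If $0.1\le\theta\le0.9$, this gives $B_{e_3s}\ge1.7$, and (3.4) follows. Otherwise $\max(B_{e_1s},B_{e_2s})\ge0.89$. If the latter case occurs for both clades, the two edges so obtained are distinct, and $2(0.89)^2>(5/4)^2$. This proves (3.4).

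All terms being nonnegative, (3.3) and (3.4) imply
$$\frac54\Big(\sum_{s\notin T}z_s^2\Big)^{1/2}\le\|(x-z)_+\|_2+11\|\mathcal E\|_2.$$
Together with (3.1) and the first inequality of (3.3), this proves (ii).

For (i), every split $s$ has $EI_s\ge1/2$ at some edge $e$. This edge is $s$ itself if $s\in T$, and one of $e_1,e_2$ otherwise. So some $q\in\mathcal G_e$ has $I_s(q)=1$, and (3.2) gives $z_s\le x_e+\operatorname{err}(q)$. ∎

## 4. Properties of the forward operator

We need a little room above $g$. Put $g'=(g+g_*)/2$ if $g<g_*$, and $g'=g+1/\log n$ otherwise. Let
$$\beta=\tfrac12e^{2\lambda g'},\qquad L=\lceil\log_2n\rceil+13,\qquad V=\sum_{m=0}^L\beta^m.$$
If $g<g_*$, then $\beta$ is a constant less than $1$. Otherwise $1\le\beta^L\le Cn^{g/g_*-1}$. In both cases $g'-g\le 1$ and
$$V\le C(g'-g)\sqrt{\kappa_n},\qquad\sum_{m=1}^{2L+1}m^3\beta^m+\Big(\sum_{m=1}^{2L+1}m\beta^{m/2}\Big)^2\le C\kappa_n. \tag{4.1}$$

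### 4.1. Distances between typical pairs

The first lemma uses linear estimators of ancestral states, as in Evans et al. (2000) and Roch (2010). The fourth-moment bound in its proof is a tree version of the inequality of Lebowitz (1974).

**Lemma 4.1.** Let $T$ carry $x\in\mathcal T_{g'}$, let $z\in\mathcal T$, and let $0<\eta\le1$. If $VH(x,z)\le c\eta$, then the set
$$\Pi=\{p:\ |p|\le2L+1,\ |z(p)-x(p)|\le\eta\}$$
is typical.

*Proof.* Put $\sigma_i=\varphi_1(Y_i)$ and $K=E_\pi\varphi_1^4$. In any tree, four leaves, possibly repeated, can be labeled so that they span a possibly degenerate quartet $ii'|jj'$ with inner vertices $u,w$. Conditioning on $Y_u,Y_w$ gives
$$E\sigma_i\sigma_{i'}\sigma_j\sigma_{j'}=E\sigma_i\sigma_{i'}\cdot E\sigma_j\sigma_{j'}\cdot E[\varphi_1(Y_u)^2\varphi_1(Y_w)^2].$$
The last factor lies in $[0,K]$. So all fourth moments are nonnegative, and every nonnegative combination $X$ of the $\sigma_i$ satisfies $EX^4\le3K(EX^2)^2$ under every tree. Applying (2.4) to $X^2$, we obtain $E_zX^2\le2E_xX^2$ when $H(x,z)\sqrt{6K}\le1/3$.

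Fix an edge $e$ of $T$, with clades $A,A'$ rooted at $u,u'$. Restrict all sums below to leaves at most $L$ edges from the root of their clade. This discards mass at most $n2^{-L-1}\le2^{-14}$ from each descent. Let
$$X=\sum_i\mu_A(i)e^{x(u,i)}\sigma_i,$$
and define $X'$ likewise. Two independent descents share their first $m$ edges with probability at most $2^{-m}$. Hence $E_xX^2\le\sum_{m=0}^L2^{-m}e^{2g'm}\le V$, and the same holds for $X'$.

With $\Delta_{ij}=z(i,j)-x(i,j)$, consider
$$S=\sum_{i,j}\operatorname{sign}(e^{-\Delta_{ij}}-1)\,\mu_A(i)\mu_{A'}(j)\,e^{x(i,j)}\sigma_i\sigma_j.$$
Under both $x$ and $z$ we have $ES^2\le e^{2g'}E[X^2X'^2]\le CV^2$. So (2.4) gives
$$\sum_{i,j}\mu_A(i)\mu_{A'}(j)\,|e^{-\Delta_{ij}}-1|\le CVH(x,z).$$
If $|\Delta_{ij}|>\eta$, then $|e^{-\Delta_{ij}}-1|>\eta/2$. By Markov's inequality,
$$\nu_e(\Pi^c)\le2^{-13}+CVH(x,z)/\eta\le1/2000.\qquad∎$$

### 4.2. Shortening a tree

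Let $P_z^{+s}$ be the law of the leaf states when the matrix $e^{z_sQ}$ on edge $s$ is replaced by $Ge^{z_sQ}$.

**Lemma 4.2.** Let $x,y\in\mathcal T$ and $0<\eta\le1$, and suppose $h=H(x,y)\le\eta/3$. Let $\mathcal B$ be the set of patterns with $P_y>4P_x$. Then $P_x(\mathcal B)\le h^2$, and there is a tree $z$ with $0\le z\le y$ such that

(i) $\Lambda\|y-z\|_1\le4h^2/\eta^2$ and $H(x,z)\le4h/\eta$;

(ii) $P_z(\mathcal B)\le4h^2$, and $P_z\le8P_x$ outside $\mathcal B$;

(iii) $P_z^{+s}(\mathcal B)\le2\eta^2$ whenever $z_s>0$.

*Proof.* On $\mathcal B$ we have $(\sqrt{P_y}-\sqrt{P_x})^2\ge P_y/4$. Thus $P_y(\mathcal B)\le4h^2$ and $P_x(\mathcal B)\le h^2$.

Let $z$ minimize
$$P_z(\mathcal B)+\eta^2\Lambda\|y-z\|_1$$
over $0\le z\le y$. Comparison with $z=y$ bounds both terms by $4h^2$. We have $\partial P_z/\partial z_s=\Lambda(P_z^{+s}-P_z)$. When $z_s>0$, this coordinate can be decreased, so minimality gives $P_z^{+s}(\mathcal B)\le P_z(\mathcal B)+\eta^2\le2\eta^2$.

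By (2.2), $P_y\ge e^{-\Lambda\|y-z\|_1}P_z$. Hence $P_z\le2P_y$ and $H(y,z)^2\le\|P_y-P_z\|_1\le8h^2/\eta^2$. The remaining claims follow. ∎

### 4.3. A test statistic

Let $T$ carry $x$ and let $T'$ carry $z$, and root both at taxon $1$. The *cluster* of a split is the side not containing $1$. In either tree, one edge lies above another exactly when its cluster strictly contains the other's.

For $p=\{i,j\}$ with $i>j$, let $p^\downarrow\subset p$ consist of the splits whose cluster contains $i$ but not $j$. In either tree, the edges in $p^\downarrow$ lead from the top vertex of the path down to $i$. Put
$$\Delta_p=z(p)-x(p),\qquad\omega_p=\sum_{s\in p}|z_s-x_s|,$$
$$Z_p=e^{x(p)}\langle\varphi(Y_i),\varphi(Y_j)\rangle-1-\sum_le^{\lambda_lx(p^\downarrow)}\psi_l(Y_i).$$
Then $E_zZ_p=e^{-\Delta_p}-1$ and $E_xZ_p=0$. The last term of $Z_p$ has mean zero under every tree. Its role is to cancel, under $x$, the conditional mean given the state at the top of the path.

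**Lemma 4.3.** Let $x,z\in\mathcal T_{g'}$. Let $(a_p)$ be admissible for $T$ and supported on pairs with $|p|\le2L+1$ and $\omega_p\le3$. Then $U=\sum_pa_pZ_p$ satisfies $E_xU^2\le C\kappa_n$.

Suppose further that $0<\eta\le1$ and that $\mathcal B$ is a set of patterns with $P_z(\mathcal B)\le\eta^2$, and with $P_z^{+s}(\mathcal B)\le2\eta^2$ whenever $z_s>0$. Then
$$|E_z[U1_{\mathcal B}]|\le C\sqrt{\kappa_nP_z(\mathcal B)}+C\eta\sum_p|a_p|\omega_p.$$

*Proof.* *Step 1: martingale decomposition under $z$.* Reveal $Y_1$. Then go through the edges of $T'$ in a fixed order, with each edge after those above it, revealing the state at the lower endpoint.

Let $t_p$ be the top vertex of $p=\{i,j\}$ in $T'$. For vertices $u,u'$ on the branches from $t_p$ to $i$ and to $j$ respectively, set
$$Z_p(u,u')=e^{z(u,u')-\Delta_p}\langle\varphi(Y_u),\varphi(Y_{u'})\rangle-1-\sum_le^{\lambda_l[z(t_p,u)+x(p^\downarrow)-z(p^\downarrow)]}\psi_l(Y_u).$$
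Then $Z_p(i,j)=Z_p$, and $|Z_p(t_p,t_p)|\le C\omega_p$ by (2.3). Advancing $u$ and $u'$ as the edges are revealed gives a telescoping sum
$$U=\bar U+\sum_{s\in T'}U_s,\qquad|\bar U|\le C\sum_p|a_p|\omega_p. \tag{4.2}$$
Explicitly, if $s$ runs from $w$ down to $w'$, then
$$U_s=\Big\langle\xi,\sum_{p\ni s}a_pe^{z(w,u_p)-\Delta_p}\varphi(Y_{u_p})\Big\rangle-\sum_l\xi_l\sum_{p:\,s\in p^\downarrow}a_pe^{\lambda_l[z(t_p,w)+x(p^\downarrow)-z(p^\downarrow)]}.$$
Here $u_p$ is the current vertex on the branch of $p$ that does not contain $s$, and
$$\xi=e^{z_s}\varphi(Y_{w'})-\varphi(Y_w),\qquad\xi_l=e^{\lambda_lz_s}\psi_l(Y_{w'})-\psi_l(Y_w).$$

Given the past, $\xi$ and $\xi_l$ have mean zero and second moment at most $Cz_s$. Moreover,
$$z(w,u_p)+z(w,u_{p'})-z(u_p,u_{p'})\le2z(p\cap p'),$$
because the left side is twice the length shared by the paths from $w$ to $u_p$ and to $u_{p'}$. Therefore $E_zU_s^2\le Cz_s(\Sigma_s+\Theta_s^2)$, where
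$$\Sigma_s=\sum_{p,p'\ni s}|a_pa_{p'}|e^{2z(p\cap p')},\qquad\Theta_s=\sum_{p:\,s\in p^\downarrow}|a_p|e^{\lambda z(t_p,w)}.$$

*Step 2: separating the edges outside $T$.* Put $v_s=z_s1_{s\notin T}$ and $A_s=\sum_{p\ni s}|a_p|$. We claim that there are numbers $r_s\ge0$ with
$$E_zU_s^2\le Cv_sA_s^2+r_s^2,\qquad\sum_sr_s^2\le C\kappa_n. \tag{4.3}$$

Consider $z_s\Sigma_s$ first. If $p$ and $p'$ share exactly $m$ edges of $T$, then $z(p\cap p')\le g'm+3$. Terms with $m=0$ occur only when $s\notin T$, and they contribute at most $Cv_sA_s^2$. The other terms, summed over $s$, contribute at most
$$\sum_{m=1}^{2L+1}(g'm+3)e^{2g'm+6}\sum_{|\gamma|=m}W(\gamma)^2\le C\sum_{m=1}^{2L+1}m^3\beta^m\le C\kappa_n,$$
by Lemma 3.1 and (4.1).

For $z_s\Theta_s^2$, let $e(s)$ be the lowest edge of $T'$ at or above $s$ that belongs to $T$. It exists because the pendant edge of the root is in both trees. If $s\in p^\downarrow$ but $e(s)\notin p^\downarrow$, then neither $s$ nor any edge between $t_p$ and $w$ belongs to $T$, and so $z(t_p,w)\le3$. If both $s$ and $e=e(s)$ lie in $p^\downarrow$, then $z(t_p,w)\le g'm(p,e)+3$, where $m(p,e)$ counts the edges of $T$ in $p^\downarrow$ at or above $e$. Define
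$$X_e=\sum_{p:\,e\in p^\downarrow}|a_p|e^{\lambda g'm(p,e)},$$
and let $X_{e,s}$ be the part of this sum with $s\in p^\downarrow$. We have shown that
$$z_s\Theta_s^2\le Cv_sA_s^2+Cz_sX_{e(s),s}^2.$$

For each $p$ with $a_p\ne0$, the edges $s\in p$ with $e(s)=e$ have total $z$-length at most $g'+3$, since only $e$ itself can belong to $T$. Hence
$$\sum_{s:\,e(s)=e}z_sX_{e,s}^2\le X_e\sum_{s:\,e(s)=e}z_sX_{e,s}\le(g'+3)X_e^2.$$
Finally, $X_e\le\sum_{m=1}^{2L+1}e^{\lambda g'm}W(\gamma_{e,m})$, where $\gamma_{e,m}$ is the ascending path of $m$ edges in $T$ that starts with $e$, when it exists. Minkowski's inequality, Lemma 3.1 and (4.1) give
$$\Big(\sum_eX_e^2\Big)^{1/2}\le C\sum_{m=1}^{2L+1}m\beta^{m/2}\le C\sqrt{\kappa_n}.$$
This proves (4.3).

The statistic $U$ depends on $z$ only through the fixed coefficients $a_p$. We may therefore also apply Steps 1 and 2 with $z=x$ and $T'=T$. Then $\bar U=0$ and $v=0$, so $E_xU^2=\sum_sE_xU_s^2\le C\kappa_n$.

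*Step 3: the set $\mathcal B$.* Return to the given $z$. Let $F_s$ be the change in the conditional probability of $\mathcal B$ when $s$ is revealed. By orthogonality, $\sum_sE_zF_s^2\le P_z(\mathcal B)$.

Condition on the past, write $a=Y_w$, and let $\chi(b)\in[0,1]$ be the probability of $\mathcal B$ if $Y_{w'}$ is set to $b$. The conditional second moment of $F_s$ is at most
$$\sum_{b\ne a}e^{z_sQ}(a,b)\,(\chi(b)-\chi(a))^2\le\sum_{b\ne a}e^{z_sQ}(a,b)\,(\chi(b)+\chi(a)).$$
By (2.2), we have $e^{tQ}(a,b)\le\Lambda t\,(Ge^{tQ})(a,b)$ for $b\ne a$, and $e^{tQ}(a,a)\ge e^{-\Lambda t}$. Averaging over the past gives
$$E_zF_s^2\le\Lambda z_s\big(P_z^{+s}(\mathcal B)+e^{\Lambda z_s}P_z(\mathcal B)\big)\le C\eta^2z_s.$$
Since $E_z[U_s1_{\mathcal B}]=E_z[U_sF_s]$, Cauchy–Schwarz and (4.3) yield
$$\sum_s|E_z[U_s1_{\mathcal B}]|\le C\eta\sum_sv_sA_s+C\sqrt{\kappa_nP_z(\mathcal B)}.$$
Here $\sum_sv_sA_s\le\sum_p|a_p|\omega_p$. By (4.2), the term $\bar U$ contributes at most $C\eta^2\sum_p|a_p|\omega_p$. ∎

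### 4.4. The Hellinger distance controls the BHV distance

**Theorem 4.1 (Stability).** Let $x\in\mathcal T_g$ and $y\in\mathcal T$. If $\kappa_nH(x,y)^2\le c$, then
$$d(x,y)^2\le C\kappa_nH(x,y)^2.$$

*Proof.* Write $h=H(x,y)$, and let $T$ carry $x$. By (4.1), Lemma 4.1 applies to $x$ and $y$ with $\eta=(g'-g)/6$. Lemma 3.2(i) then shows that $y\in\mathcal T_{g'}$. From now on we use only that $x,y\in\mathcal T_{g'}$, so the argument also applies with their roles exchanged.

Let $\eta$ now be a small constant, to be fixed at the end, and assume $\sqrt{\kappa_n}\,h\le c\eta^2$. The constants $C$ below do not depend on $\eta$. Take $z$ and $\mathcal B$ from Lemma 4.2, and put $\Delta_p=z(p)-x(p)$. Since $H(x,z)\le4h/\eta$, Lemma 4.1 shows that
$$\Pi=\{p:|p|\le2L+1,\ |\Delta_p|\le\eta\}$$
is typical.

Let $D_s=|z_s-x_s|1_{s\in T}$ and $\Pi_0=\{p\in\Pi:D(p)\le1\}$. The splits of $p$ outside $T$ have total $z$-length at most $|\Delta_p|+D(p)$. Therefore
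$$\omega_p\le|\Delta_p|+2D(p), \tag{4.4}$$
which is at most $3$ on $\Pi_0$.

Put $X=\|\Delta1_{\Pi_0}\|_T$. By duality there is a unit vector $b\ge0$ such that the admissible coefficients
$$a_p=-\operatorname{sign}(\Delta_p)\,1_{\Pi_0}(p)\sum_eb_e\nu_e(p)$$
satisfy $\sum_p|a_p||\Delta_p|=X$. For $U=\sum_pa_pZ_p$ we then have
$$E_zU=\sum_p|a_p|\,|e^{-\Delta_p}-1|\ge X/2.$$

We bound $E_zU$ from above on $\mathcal B^c$ and on $\mathcal B$ separately. Apply (2.4) to $U1_{\mathcal B^c}$, using $P_z\le8P_x$ on $\mathcal B^c$, $E_xU=0$ and $P_x(\mathcal B)\le h^2$. With Lemma 4.3, this gives
$$|E_z[U1_{\mathcal B^c}]|\le\big(\sqrt{18}\,H(x,z)+h\big)\sqrt{E_xU^2}\le C\sqrt{\kappa_n}\,h/\eta.$$
By Lemma 4.3, (4.4) and Lemma 3.1(i),
$$|E_z[U1_{\mathcal B}]|\le C\sqrt{\kappa_n}\,h+C\eta\,(X+48\|D\|_2).$$
For small $\eta$ the term $C\eta X$ can be absorbed, and we obtain
$$X\le C\sqrt{\kappa_n}\,h/\eta+C\eta\|x-z\|_2.$$

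On $\Pi\setminus\Pi_0$ we have $|\Delta_p|\le\eta D(p)$. By Lemma 3.1(i), the last bound therefore also holds for $\|\Delta1_\Pi\|_T$.

Insert this in Lemma 3.2(ii), and replace $z$ by $y$ at a cost of $C\|y-z\|_1\le Ch/\eta$. The result is
$$\|(y-x)_+\|_2\le\tfrac45\|(x-y)_+\|_2+C\eta\|x-y\|_2+C\sqrt{\kappa_n}\,h/\eta.$$
Adding the same inequality with $x$ and $y$ exchanged gives
$$\tfrac15\|x-y\|_2\le2C\eta\|x-y\|_2+2C\sqrt{\kappa_n}\,h/\eta.$$
Fix $\eta$ so that $2C\eta\le1/10$, and apply (2.1). ∎

The Kullback–Leibler divergence is at least $H^2$. Theorem 4.1 therefore shows that the Łojasiewicz exponent of Dinh et al. can be taken to be $m=2$ for every reversible model, at unresolved trees as well.

## 5. Properties of the likelihood

We bound the likelihood ratio on Hellinger balls of dyadic radii, following the general scheme of Wong and Shen (1995). A plain grid of branch lengths would cost a factor $\log k$. We avoid it by covering each ball with convex sets, on which the log-likelihood is concave. In this section $P^*=P_{x^*}$ and $\epsilon=1/2400$.

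**Lemma 5.1.** Let $0<r\le\sqrt2$. There is a family of at most $e^{Cn\log n}$ pairs $(\mathcal C,R)$ with the following properties.

(i) Each $\mathcal C$ is a compact convex set of distributions of dimension at most $2n$, all within Hellinger distance $2r$ of $P^*$. Each $R$ is a measure of mass at most $\epsilon r^2$.

(ii) Whenever $H(y,x^*)\le r$, some pair and some $\mu\in\mathcal C$ satisfy
$$P_y\le(1+\epsilon r^2)(\mu+R),\qquad H(P_y,\mu)^2\le6\epsilon r^2.$$

*Proof.* Divide each of the $(2n-5)!!$ orthants of $\mathcal T$ into cubes of side $\zeta=\sqrt\epsilon\,r/(2n\Lambda)$.

If $\kappa_nr^2\le c$, Theorem 4.1 confines each coordinate of $y$ to an interval of length $C\sqrt{\kappa_n}\,r$. Otherwise $r\ge n^{-C}$. In that case we use $|e^{tQ}(a,b)/\pi(b)-1|\le Ce^{-t}$ to see that $P_y\le(1+\epsilon r^2)P_{y'}$, where $y'$ is $y$ with all lengths truncated at $C\log n$. In either case, at most $e^{Cn\log n}$ cubes contain all the trees $y$, or $y'$, that we need.

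Consider a tree $a+b$ in a cube with lower corner $a$, so that $0\le b_s\le\zeta$. Expanding each $e^{b_sQ}$ by (2.2) gives
$$P_{a+b}=\sum_{\mathbf m}\prod_s\frac{e^{-\Lambda b_s}(\Lambda b_s)^{m_s}}{m_s!}\,P_{a,\mathbf m},$$
where $P_{a,\mathbf m}$ uses the matrix $G^{m_s}e^{a_sQ}$ on edge $s$. The terms with $\sum_sm_s\le1$ are dominated by an element $\mu$ of the convex hull of the corresponding $2n-2$ distributions. The other terms are dominated by
$$R=\sum_{\sum_sm_s\ge2}\ \prod_s\frac{(\Lambda\zeta)^{m_s}}{m_s!}\,P_{a,\mathbf m},$$
whose mass is at most $(2n\Lambda\zeta)^2=\epsilon r^2$.

This proves the first inequality in (ii). The second follows from $\|P_y-\mu\|_1=2\sum(P_y-\mu)_+$. In particular $H(\mu,P^*)\le2r$, so we may intersect the convex hull with this Hellinger ball. ∎

**Lemma 5.2.** Let $0<\delta<1$ and $t=n\log n+\log(1/\delta)$. There is a constant $C_0$, depending only on $Q$ and $g$, such that if $k\ge C_0t$, then with probability at least $1-\delta$,
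$$\ell_k(y)-\ell_k(x^*)\le-\frac k4H(y,x^*)^2+C_0t\qquad\text{for all }y\in\mathcal T.$$

*Proof.* For a measure $\mu$ on patterns, let $F(\mu)$ be the sum of $\log(\mu/P^*)$ over the observed sites. This function is concave and increasing in $\mu$. If $\mu$ has mass $|\mu|$, then
$$Ee^{F(\mu)/2}=\Big(\sum\sqrt{\mu P^*}\Big)^k\le\exp\Big(\frac k2\big[|\mu|-1-H(\mu,P^*)^2\big]\Big). \tag{5.1}$$
For a distribution $\mu$ and $\bar\mu=(\mu+P^*)/2$,
$$Ee^{-F(\bar\mu)}=\Big(1+\sum\frac{(\mu-P^*)^2}{2(\mu+P^*)}\Big)^k\le e^{kH(\mu,P^*)^2}. \tag{5.2}$$

Fix $r$ and a pair $(\mathcal C,R)$ from Lemma 5.1, and let $m=\dim\mathcal C$. Choose $\mu_0,\dots,\mu_m\in\mathcal C$ spanning a simplex of maximal volume. By Cramer's rule, every $\mu\in\mathcal C$ equals $\sum_jw_j\mu_j$ with $\sum_jw_j=1$ and $|w_j|\le1$.

For $1\le j\le m$, choose $u_j\in[0,1/m]$ so that $(1-\epsilon)w_j+\epsilon u_j/2$ is a multiple of $\epsilon/(2m)$. Put $u_0=1-\sum_{j\ge1}u_j\ge0$. The distribution
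$$\tilde\mu=(1-\epsilon)\mu+\epsilon\sum_ju_j\bar\mu_j$$
then belongs to a deterministic set of at most $(4m/\epsilon+1)^m$ distributions. Convexity of $H^2$ and concavity of $F$ give
$$H(\tilde\mu,\mu)^2\le16\epsilon r^2,\qquad F(\tilde\mu+R)\ge(1-\epsilon)F(\mu+R)+\epsilon\min_jF(\bar\mu_j). \tag{5.3}$$

Apply Markov's inequality to (5.1) and (5.2), and take a union bound. Outside an event of probability $\exp(Cn\log n-\epsilon kr^2/2)$, all pairs, all $\tilde\mu$ and all $j$ satisfy
$$F(\tilde\mu+R)\le-kH(\tilde\mu+R,P^*)^2+2\epsilon kr^2,\qquad F(\bar\mu_j)\ge-5kr^2. \tag{5.4}$$

Let $H(y,x^*)\le r$, and take $\mu$ from Lemma 5.1. The triangle inequality gives $H(\tilde\mu+R,P_y)\le8\sqrt\epsilon\,r$, so
$$H(\tilde\mu+R,P^*)^2\ge\tfrac12H(y,x^*)^2-64\epsilon r^2.$$
Also $F(P_y)\le F(\mu+R)+\epsilon kr^2$. With (5.3) and (5.4), we conclude that
$$F(P_y)\le-\tfrac k2H(y,x^*)^2+143\epsilon kr^2\le-\tfrac k2H(y,x^*)^2+\tfrac1{16}kr^2. \tag{5.5}$$

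Use (5.5) for all radii $r=2^{1/2-j}$, $j\ge0$, with $kr^2\ge C_0t$. For large $C_0$ the failure probabilities sum to at most $\delta$. Given $y$, take the smallest such radius with $r\ge H(y,x^*)$. Either $r\le2H(y,x^*)$ or $kr^2<4C_0t$, and in both cases (5.5) gives the claim. ∎

## 6. Convergence rate of the regularized estimator

### 6.1. Upper bound

**Theorem 6.1 (Global error).** Let $Q$ be any irreducible reversible rate matrix and let $x^*\in\mathcal T_g$. Let $0<\delta<1$ and $t=n\log n+\log(1/\delta)$. With probability at least $1-\delta$, the following holds simultaneously for all $\alpha\ge0$ and all $x^\circ\in\mathcal T$. If $d_\circ=d(x^*,x^\circ)$ satisfies
$$\kappa_n\big(t/k+\alpha d_\circ^2\big)\le c,$$
then every tree $\hat x$ at which (2.5) is no larger than at $x^*$ satisfies
$$d(\hat x,x^*)\le C\Big(\sqrt{\frac{\kappa_nt}{k}}+\kappa_n\alpha d_\circ\Big).$$

*Proof.* The hypothesis implies $k\ge C_0t$. On the event of Lemma 5.2,
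$$\tfrac14H(\hat x,x^*)^2\le C_0t/k+\alpha\big(d_\circ^2-d(\hat x,x^\circ)^2\big).$$
The last term is at most $\alpha d_\circ^2$, so Theorem 4.1 applies. By the triangle inequality, that term is also at most $2\alpha d_\circ\,d(\hat x,x^*)$. Hence
$$d(\hat x,x^*)^2\le C\kappa_n\big(t/k+\alpha d_\circ\,d(\hat x,x^*)\big).$$
Solving this quadratic inequality completes the proof. ∎

Because the event is the same for all $\alpha$ and $x^\circ$, both may be chosen from the data. For fixed $n$ and $x^\circ$, and any sequence $\alpha_k\to0$, the error is $O_P(k^{-1/2}+\alpha_k)$. Taking $\delta=k^{-2}$ gives almost sure consistency.

**Corollary 6.1.** Suppose $x^\circ\in\mathcal T_g$, $0\le\alpha\le(\log n)/k$ and $k\ge C\kappa_nt$. Then $d(\hat x,x^*)\le C\sqrt{\kappa_nt/k}$ with probability at least $1-\delta$.

*Proof.* By (2.1), $d_\circ^2\le8ng^2$. So $\alpha d_\circ^2\le Ct/k$ and $\kappa_n\alpha\le1$, and Theorem 6.1 applies. ∎

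A good guide tree can reduce the error further. To exploit it, we use the constrained form of (2.5) suggested by the discrepancy principle of Morozov (1966).

**Corollary 6.2.** Let $\mathcal R=\{y:\ell_k(y)\ge\sup\ell_k-C_0t\}$, and let $\check x$ be a point of $\mathcal R$ nearest to $x^\circ$. If $k\ge C\kappa_nt$, then with probability at least $1-\delta$ the region $\mathcal R$ contains $x^*$, it has diameter at most $C\sqrt{\kappa_nt/k}$, and
$$d(\check x,x^*)\le\min\big\{2d_\circ,\ C\sqrt{\kappa_nt/k}\big\}.$$

*Proof.* On the event of Lemma 5.2, we have $x^*\in\mathcal R$, and $H(y,x^*)^2\le8C_0t/k$ for all $y\in\mathcal R$. Theorem 4.1 bounds the diameter. Since $x^*\in\mathcal R$, we also have $d(\check x,x^\circ)\le d_\circ$. ∎

### 6.2. Lower bound

**Theorem 6.2 (Minimax lower bound).** Let $n\ge32$ and $k\ge\log n$. For every estimator $\tilde x$ there is a tree $x^*\in\mathcal T_g$, with all pendant edges of length $g$, such that
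$$d(\tilde x,x^*)\ge c\sqrt{n\log n/k}$$
with probability at least $1/2$.

*Proof.* Let $m=\lfloor n/2\rfloor$, and let $x^0$ be the star tree with pendant lengths $g$. Fix $0<\theta\le g$. For a permutation $\tau$ of $\{1,\dots,m\}$, obtain $x^\tau$ from $x^0$ by giving length $\theta$ to each of the splits that cut off a pair $\{i,m+\tau(i)\}$.

At most $2^m\lfloor m/2\rfloor!$ permutations agree with a given one in at least $m/2$ places. A greedy choice therefore gives a family $\mathcal F$ of at least $(m/8)^{m/2}$ permutations, any two of which differ in more than $m/2$ places. By (2.1), the corresponding trees are at mutual distance at least $\theta\sqrt m$. Also $\log|\mathcal F|\ge\max\{8\log2,\,cn\log n\}$.

Given the state at the central vertex, the $m$ pairs and any leftover leaf are independent under both $x^\tau$ and $x^0$. For each pair, the two conditional laws differ entrywise by at most $C\theta$, and the law under $x^0$ has all entries at least $c$. The chain rule and data processing give $\mathrm{KL}(P_{x^\tau},P_{x^0})\le Cm\theta^2$.

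By Fano's inequality, any rule for identifying $\tau\in\mathcal F$ has average error probability at least
$$1-\frac{Ckm\theta^2+\log2}{\log|\mathcal F|}.$$
This is at least $1/2$ when $\theta^2=c(\log n)/k$. An estimate at distance less than $\theta\sqrt m/2$ from the true tree identifies $\tau$, which proves the theorem. ∎

For $g<g_*$ and $k\ge Cn\log n$, Corollary 6.1 and Theorem 6.2 show that the minimax rate over $\mathcal T_g$ is exactly $\sqrt{n\log n/k}$, and that the regularized estimator attains it. Equivalently, $\Theta(n\log n/\varepsilon^2)$ sites are necessary and sufficient to reach any BHV error $\varepsilon\le c$ with probability $3/4$.

## 7. Special case: Jukes–Cantor model

We now measure lengths in expected substitutions per site, as Dinh et al. do. The nonzero eigenvalues of $-Q$ then equal $4/3$, and the threshold becomes $g_*=\frac38\log2\approx0.26$.

**Theorem 7.1.** Let $x^*,x^\circ\in\mathcal T_g$, $0\le\alpha\le(\log n)/k$ and $0<t_0\le1$. Suppose that
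$$k\ge C\,\frac{n\log n+\log(1/\delta)}{t_0^2}\times\begin{cases}1,&g<\frac38\log2,\\ n^{16g/(3\log2)-2}\log^4n,&g\ge\frac38\log2.\end{cases}$$
Then $d(\hat x,x^*)\le t_0$ with probability at least $1-\delta$. On this event $\hat x$ contains every true edge longer than $t_0$, and the squared lengths of all missed and all false edges sum to at most $t_0^2$.

*Proof.* Rescale time by $4/3$ and apply Corollary 6.1 and (2.1). ∎

In Theorem 6.3 of Dinh et al., the sequence length for recovering the edges longer than $t_0$ is of order at least
$$\frac{n^{16}}{t_0^8}+\frac{d_\circ^{16}\,n^{256g/\log2+8}}{(t_0f)^8},$$
where $f$ is the length of the shortest edge. Theorem 7.1 lowers the powers of $n$ and $1/t_0$ and removes $f$.

## 8. Discussion

We have shown that the BHV-regularized estimator converges at the parametric rate under every reversible model, uniformly over trees with bounded edges. Below the threshold $g_*$ its rate is optimal jointly in $n$ and $k$. The estimator needs no prior bound on the branch lengths, an extension that Dinh et al. (2018) had proposed.

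The closest results on error rates assume a known topology. Zhang, Dinh and Matsen (2021) obtain the rate $(\log k/k^{2/m})^{1/m}$ for penalized estimators, with $m=2$ for group-based models. They allow zero-length edges, but do not quantify the dependence on $n$. Clancy, Lyu and Roch (2025) obtain an error of order $\sqrt{n/k}\,\log n$ for the two-state symmetric model, when all edges are of the same sufficiently small order and the search is confined to such lengths. Their sequence length requirement is at least quadratic in $n$ and is exponential in the diameter of the tree. They also prove local convergence of an optimization algorithm, whereas we do not address computation.

Recovering the topology alone can take fewer sites than estimation in BHV distance. Roch and Sly (2017) prove that $O(\log n)$ sites suffice for maximum likelihood under symmetric models below the Kesten–Stigum bound, when lengths are discretized and bounded below. Their comparison of total variation with a combinatorial distance between trees is the nearest antecedent of Theorem 4.1. The distance-based algorithms of Daskalakis, Mossel and Roch (2011) and Gronau, Moran and Snir (2012) recover long edges in the presence of arbitrarily short ones. We do not claim that Theorem 7.1 is optimal for that task.

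Three questions remain open. For $g\ge g_*$, our upper and lower bounds on the squared error differ by the factor $\kappa_n$. For models with $\lambda>1$, the threshold $g_*$ lies below the Kesten–Stigum bound, and we do not know whether Theorem 4.1 holds with a constant independent of $n$ between the two. Finally, when $k$ is much smaller than $n\log n$, no estimator has uniformly small BHV error, and our argument does not determine how large the error is.
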